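# How Many Power Steps Does an Energy Harvesting Transmitter Need Between Two Arrivals?

Claude

*Autonomous unpublished manuscript*

*Abstract*—A harvesting node that knows only the distribution of the time to the next energy arrival generally needs a continuously varying power to maximize the expected information sent before that arrival. We ask how many constant-power steps, with freely chosen switching instants, bring it within $\epsilon$ of this optimum. Let $\rho$ be the signal-to-noise ratio (SNR). For exponential inter-arrival times and fixed $K$, the loss with $K$ steps is $\ln_{2K+1}\rho-1+o(1)$ as $\rho\to\infty$, where $\ln_j$ is the $j$-fold logarithm. For the same distribution, we find the minimum number of steps up to an absolute additive constant, for all $\rho$ and all $\epsilon\le1/4$. When $\rho\ge\epsilon^{-2}$ this number is $\sqrt{9/(8\epsilon)}+\frac12\ln^*\rho+O(1)$, with $\ln^*$ the log-star function, and this is also the worst case among distributions with increasing failure rate. High-SNR laws are obtained for several other classes of tails, and for discrete-rate link adaptation in Rayleigh fading.

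## I. INTRODUCTION

A transmitter powered by harvested energy must ration its battery without knowing when the next recharge will come. The best rationing rules change the power continuously, whereas a simple radio switches among a few settings. It is therefore useful to know how many settings are needed.

For independent and identically distributed arrivals in slotted time, simple online policies are known to be nearly optimal [2], and a maximin optimal policy is given in [3]. Low-complexity policies for fading channels have recently been proposed in [4]. These works do not limit the number of power levels.

Our starting point is [1], where the node knows the distribution of the *epoch*, that is, the interval between two arrivals, and maximizes the expected information sent in the current epoch. That problem is solved in [1] both for arbitrary profiles and for step-wise profiles on a prescribed grid. Ten equal steps are observed numerically to be nearly optimal for exponential epochs at moderate SNR. The loss is not bounded, and the grid is not optimized.

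A similar observation has been made for fading channels. A few code rates, combined with piecewise channel inversion, are found numerically in [5] to approach the water-filling capacity of [6]. The single-rate scheme is truncated channel inversion, whose high-SNR behavior is studied in [7], [8]. Closed-form throughput bounds for discrete-rate adaptation are given in [9]. We are not aware of a result that determines how the optimized loss depends jointly on the SNR and on the number of rates.

Our analysis uses ideas from quantization. The cube-root spacing rule and the $K^{-2}$ decay of distortion for a fixed source are classical [10], and memorylessness is known to give a recursion for quantizers of exponential sources [11]. Geometric grids approximate decreasing densities with logarithmically many cells [12]. Here, however, the range to be covered grows with the SNR, the classical approximation fails in the last cells, and far fewer than logarithmically many cells are usually enough.

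The aim of this paper is to determine the required number of steps. We obtain four results.

1. For Weibull-type tails and fixed $K$, we find the high-SNR loss up to $o(1)$. It is unbounded, but each further step adds two nested logarithms (Theorem 1).
2. For a fixed tolerance and suitably regular tails, $\frac1d\ln^*\rho+O(1)$ steps are necessary and sufficient. Here $d=1$ for finite-mean Pareto and lognormal epochs, and $d=2$ for gamma and Weibull epochs (Theorem 2).
3. For exponential epochs, we count the steps up to an absolute constant, uniformly in the SNR and in the tolerance $\epsilon\le 1/4$ (Theorem 3).
4. One scalar recursion bounds the loss of every distribution with increasing failure rate (Theorem 4). In this class, ten steps lose less than $0.008$ bit per channel use at every SNR up to 100 dB.

We write $\ln_j$ and $\exp_j$ for the $j$-fold logarithm and exponential, and $\ln^*x$ for the least $j\ge0$ such that $\ln_jx\le1$. Multiplying $x$ by a positive constant, or raising it to a fixed positive power, changes $\ln^*x$ by $O(1)$. We set $(x)^+=\max\{x,0\}$ and $\phi(x)=e^x-1-x\ge0$. Since $\exp_d'(x)\ge e^x$ for $x\ge0$ and $d\geq 1$,

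$$\exp_d(x+1)\ge\exp_d(x)+x+1,\qquad x\ge0. \tag{1}$$

The letter $C$ denotes a positive constant that may change from one occurrence to the next.

## II. SYSTEM MODEL

We adopt the model of [1]. An epoch has a random duration $\ell>0$ with finite mean, which we take as the unit of time. Thus $S(t)=\Pr\{\ell>t\}$ integrates to one. We set $R(t)=\int_t^\infty S$.

The channel is Gaussian, and powers are normalized by the noise power. The normalized energy stored at the start of the epoch is $\rho>0$, which we call the SNR. A profile $p\ge0$ is *feasible* if $\int_0^\infty p\le\rho$, and its value is

$$G(p)=\mathbb E\int_0^\ell\ln(1+p(t))\,dt=\int_0^\infty S(t)\ln(1+p(t))\,dt. \tag{2}$$

Division by $2\ln2$ converts $G$, and every loss below, into bits per channel use. As in [1], energy left at the end of the epoch is given no value.

The optimal profile [1, Th. 2] can be written as

$$p^*(t)=\left(S(t)/\lambda-1\right)^+, \tag{3}$$

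where $\lambda>0$ is determined by

$$\lambda\rho=\int_0^\infty(S-\lambda)^+=1-\int_0^\infty\min\{S,\lambda\}. \tag{4}$$

We set $\Lambda=\ln(1/\lambda)$. By (4), $\lambda\le1/\rho$, and $\Lambda=\ln\rho+o(1)$ as $\rho\to\infty$. Transmission stops at $\hat t=\inf\{t:S(t)\le\lambda\}$. Before that instant, the rate is $r(t)=\ln(S(t)/\lambda)$.

Let $\mathcal P_K$ be the class of profiles for which there are instants $0=T_0\le T_1\le\dots\le T_K<\infty$ such that $p$ is constant on each *cell* $[T_{k-1},T_k)$ and zero from $T_K$ on. Unlike in [1], the instants are design variables. We study

$$\Delta_K(\rho)=G(p^*)-\sup_{p\in\mathcal P_K\ \text{feasible}}G(p),\qquad K_\epsilon(\rho)=\min\{K\ge1:\Delta_K(\rho)\le\epsilon\}. \tag{5}$$

In Sections III-A to III-C, $S$ may more generally be any non-increasing, right-continuous probability density on $(0,\infty)$ with $\int S(\ln S)^+<\infty$, and $G$ is then the last integral in (2). This generality is needed for fading channels. Such a density satisfies $S(t)\le1/t$, so $\hat t\le1/\lambda$.

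## III. OPTIMIZATION OF THE NUMBER OF STEPS

### A. The cost of a step

Let $S$ be positive on $(a,b)$, and put $m=\int_a^bS$. The *cost* of the cell $[a,b)$ is

$$\kappa(a,b)=\int_a^bS\ln S+m\ln\frac{b-a}{m}=\min_{y\in\mathbb R}\int_a^bS\,\phi(-\ln S-y). \tag{6}$$

The two expressions agree because the last integral equals $e^{-y}(b-a)+(y-1)m+\int_a^bS\ln S$. Empty cells have cost zero. The second expression shows that $\kappa$ is nonnegative and does not increase when a cell is shortened.

Let $H_n(T)$ be the infimum of the total cost over partitions of $[0,T)$ into $n$ cells.

**Lemma 1:** If $p\in\mathcal P_K$ is feasible and $T_k'=\min\{T_k,\hat t\}$, then

$$G(p^*)-G(p)\ge\sum_{k=1}^K\kappa(T'_{k-1},T'_k)+\int_{T'_K}^{\hat t}S\,\phi(-r). \tag{7}$$

Conversely, for any $0=T_0\le\dots\le T_K\le\hat t$, some feasible profile with these instants satisfies

$$G(p^*)-G(p)=\sum_{k=1}^K\kappa(T_{k-1},T_k)+\int_{T_K}^{\hat t}S\,r. \tag{8}$$

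In particular,

$$H_{K+1}(\hat t)\le\Delta_K(\rho)\le H_K(\hat t). \tag{9}$$

**Proof:** Since $\int p\le\int p^*$,

$$G(p^*)-G(p)\ge\int_0^\infty\left[S\ln\frac{1+p^*}{1+p}+\lambda(p-p^*)\right].$$

For $t\ge\hat t$, the integrand is $\lambda p-S\ln(1+p)\ge0$. For $t<\hat t$, it equals $S\,\phi(\ln(1+p)-r)$. On each cell the argument of $\phi$ has the form $-\ln S-y$ with $y$ constant, so (6) gives (7).

To obtain (8), replace $p^*$ by its average on each cell and by zero after $T_K$. On a cell $[a,b)$ this gives $1+p=m/(\lambda(b-a))$, and the loss there is $\kappa(a,b)$.

Taking $T_K=\hat t$ in (8) gives the upper bound in (9). The lower bound holds because the last term of (7) is at least $\kappa(T'_K,\hat t)$. $\square$

The next lemma controls the cost of very long cells. It assumes that, for some $C_0,s>0$,

$$0<R(t)\le C_0t^{-s}\qquad\text{for all }t>0. \tag{10}$$

This holds whenever $\ell$ is unbounded and $\mathbb E\,\ell^{1+s}<\infty$.

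**Lemma 2:** Under (10), with $C$ depending only on $C_0$ and $s$,

$$\kappa(a,b)\le R(a)\ln\frac b{R(a)}\qquad(1\le a\le b,\ b\ge3), \tag{11}$$

$$\ln b\le C\,\frac{1+\kappa(a,b)}{R(a)}\qquad(0\le a\le b,\ b>0), \tag{12}$$

$$R(t)\le C\,S(t)^{s/(1+s)}\qquad(t>0). \tag{13}$$

**Proof:** On $[1,\infty)$ we have $S\le1$, so $\kappa(a,b)\le m\ln(b/m)$. This expression increases in $m\le1$ when $b\ge3$. Since $m\le R(a)$, (11) follows.

For (12) we may assume $b>1$. Put $q=\sqrt b$. If $R(q)>R(a)/2$, then (10) gives

$$\ln b\le\frac2s\ln\frac{2C_0}{R(a)}\le\frac{4C_0}{sR(a)}.$$

Otherwise $a<q<b$ and $m_1=\int_a^qS\ge R(a)/2$. With $m_2=m-m_1$, the log-sum inequality gives

$$\kappa(a,b)\ge m_1\ln\frac{m_1(b-a)}{m(q-a)}+m_2\ln\frac{m_2(b-a)}{m(b-q)}\ge m_1\ln\frac bq-m\ln2\ge\frac{R(a)}4\ln b-\ln2 .$$

Thus (12) holds in both cases.

Finally, $R(t)\le uS(t)+C_0u^{-s}$ for every $u>0$. The choice $u=S(t)^{-1/(1+s)}$ gives (13). $\square$

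### B. Loss with a fixed number of steps

**Theorem 1:** Suppose that $-\ln S(t)\sim(\beta t)^\alpha$ as $t\to\infty$, with $\alpha,\beta>0$, and let $h=-\int_0^\infty S\ln S$. For every fixed $K\ge1$, as $\rho\to\infty$,

$$\Delta_K(\rho)=\frac1\alpha\ln_{2K+1}\rho-\ln\beta-h+o(1). \tag{14}$$

For exponential epochs, $\alpha=\beta=h=1$.

**Proof:** The hypothesis implies $-\ln R(t)\sim(\beta t)^\alpha$. Hence (10) holds, $h$ is finite, and (6) gives

$$\kappa(0,T)=\ln T-h+o(1),\qquad T\to\infty. \tag{15}$$

Write $L_j=\ln_j\rho$.

*Upper bound.* Fix $\xi>0$, and define $T_1,\dots,T_K$ by $(\beta T_k)^\alpha=(1+\xi)L_{2(K-k)+2}$. Then

$$R(T_k)=L_{2(K-k)+1}^{-1-\xi+o(1)}.$$

We apply (8) after truncating these instants at $\hat t$, which cannot increase the cell costs.

The last term of (8) is at most $\Lambda R(T_K)=o(1)$. For $1\le k<K$ we have $\ln T_{k+1}=O(L_{2(K-k)+1})$, so (11) gives $\kappa(T_k,T_{k+1})=o(1)$. By (15), the first cell costs at most

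$$\frac1\alpha\left(L_{2K+1}+\ln(1+\xi)\right)-\ln\beta-h+o(1).$$

Since $\xi$ is arbitrary, the upper bound follows.

*Lower bound.* Take a feasible profile with loss $B\le\Delta_K+1/\rho=O(L_{2K+1})$, and let $T_k$ denote its instants truncated at $\hat t$. Every term on the right of (7) is at most $B$. We show by downward induction on $k=K,\dots,1$ that

$$R(T_k)=O\left(L_{2K+1}/L_{2(K-k)+1}\right). \tag{16}$$

Let $t_1=\inf\{t:S(t)\le\sqrt\lambda\}$. By (13), $R(t_1)=o(1/\Lambda)$. For $t<t_1$ we have $\phi(-r)\ge r-1\ge\Lambda/2-1$. Hence

$$R(T_K)\le R(t_1)+\frac B{\Lambda/2-1},$$

which proves (16) for $k=K$.

Suppose that (16) holds for some $k\ge1$. Then $-\ln R(T_k)\ge(1-o(1))L_{2(K-k)+2}$. Therefore $T_k\to\infty$ and

$$\ln T_k\ge\frac1\alpha L_{2(K-k)+3}-\ln\beta-o(1). \tag{17}$$

If $k\ge2$, (12) gives $R(T_{k-1})\le C(1+B)/\ln T_k$, which proves (16) for $k-1$.

Finally, $B\ge\kappa(0,T_1)$. Combining (15) with (17) for $k=1$ completes the proof. $\square$

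### C. Number of steps for a fixed loss

We say that $S$ has *tail order* $d\in\{1,2,\dots\}$ if there are constants $c_1,c_2>0$ such that, for all large $t$,

$$c_1\ln_2t\le\ln_{d+1}\frac1{R(t)}\le c_2\ln_2t. \tag{18}$$

Finite-mean Pareto and lognormal epochs have order 1. Gamma and Weibull epochs have order 2, and Gompertz epochs have order 3.

**Theorem 2:** Assume (10) and fix $\epsilon>0$. As $\rho\to\infty$, $K_\epsilon(\rho)\le\ln^*\rho+O(1)$. If, in addition, $S$ has tail order $d$, then

$$K_\epsilon(\rho)=\frac1d\ln^*\rho+O(1). \tag{19}$$

The implied constants depend on $S$ and $\epsilon$.

**Proof:** *Upper bounds.* We use only (10) and the left inequality in (18). For $d=1$ that inequality follows from (10), so the argument covers both claims.

Choose a large $t_0$ and set $t_{n+1}=\exp(R(t_n)^{-1/2})$. By (11), $\kappa(t_n,t_{n+1})\le2R(t_n)^{1/2}$. If $t_0$ is large enough, (10) gives $t_{n+1}\ge2t_n$, and all these costs sum to at most $\epsilon/3$.

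Put $z_n=\ln_3t_n$. By (18), $\ln_dz_{n+1}\ge z_n-C$, with $C$ independent of $t_0$. For large $t_0$, (1) then gives

$$z_{n+1}-C-1\ge\exp_d(z_n-C-1).$$

Hence $\ln^*t_n\ge dn$.

It remains to cover $[0,t_0)$. By (6), $\kappa(0,a)\le a+\int_0^aS(\ln S)^+$, which is at most $\epsilon/3$ for small $a$. Also, $\ln x\le x-1$ gives $\kappa(u,v)\le(v-u)(S(u)-S(v))$. Thus $J$ equal cells on $[a,t_0)$ cost at most $t_0S(a)/J$, which is at most $\epsilon/3$ for a suitable fixed $J$.

Truncating this construction shows that, for every $T>0$,

$$H_n(T)\le\epsilon\quad\text{for some }n\le\frac1d\ln^*T+O(1). \tag{20}$$

Since $\hat t\le1/\lambda\sim\rho$, the upper bounds follow from (9).

*Lower bound.* If $\Delta_K\le\epsilon$, then (9) provides a partition of $[0,\hat t)$ into $K+1$ cells with total cost at most $2\epsilon$. By (12), its endpoints satisfy $T_k\le\Gamma(T_{k-1})$, where

$$\Gamma(t)=\exp\big(C(1+2\epsilon)/R(t)\big)$$

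is increasing. By (13) and $S(\hat t)\le1/\rho$, we also have $\Gamma(\hat t)\ge\rho$ for large $\rho$.

Now take a large fixed $t_0$ and let $t_{n+1}=\Gamma(t_n)$, so that $t_{K+2}\ge\rho$. With $z_n=\ln_3t_n$, the right inequality in (18) gives $\ln_dz_{n+1}\le z_n+C$. By (1),

$$z_{n+1}+C+1\le\exp_d(z_n+C+1).$$

Hence $\ln^*\rho\le d(K+2)+O(1)$. $\square$

### D. A uniform count for exponential epochs

Let $S(t)=e^{-t}$. Then $\hat t=\Lambda$ and $\rho=\phi(\Lambda)$. Moreover, $\kappa(a,a+\delta)=e^{-a}c(\delta)$, where

$$c(\delta)=(1-e^{-\delta})\left(\ln\frac\delta{1-e^{-\delta}}-1\right)+\delta e^{-\delta},\qquad c(0)=0. \tag{21}$$

Since $c$ is continuous, the infimum defining $H_n(T)$ is attained. All constants in this subsection are absolute.

**Lemma 3:** We have

$$1\le\frac{c(\delta)}{\frac98(1-e^{-\delta/3})^3}\le1+C\delta^2, \tag{22}$$

where the left inequality holds for all $\delta>0$ and the right one for $0<\delta\le3$. Furthermore,

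$$H_n(T)\le\sigma\quad\Longrightarrow\quad\ln^*T\le2n+\ln^*\sigma+C. \tag{23}$$

**Proof:** Put $u=\delta/2$ and $v=\delta/6$. After division by $1-e^{-\delta}$, the numerator and denominator in (22) become

$$u\coth u-1-\ln\frac{\sinh u}u\qquad\text{and}\qquad\frac{9\sinh^3v}{2\sinh u}.$$

Both are even and analytic in $u$, and both equal $u^2/6+O(u^4)$. This gives the right inequality.

Their derivatives with respect to $u$ are $(\sinh^2u-u^2)/(u\sinh^2u)$ and $9\sinh^3v\cosh v/\sinh^2u$. The left inequality therefore follows from

$$\sinh^23v-9v^2\ge\frac{27}8v\,(\sinh4v-2\sinh2v).$$

On both sides the power series starts at $v^4$. For $j\ge2$, the coefficients of $v^{2j}/(2j)!$ are $36^j/2$ and $\frac{27j}{16}(16^j-4^{j+1})$. They both equal 648 for $j=2$. For $j\ge3$ the first is larger, since $(9/4)^j\ge27j/8$.

For (23), apply (12) to an optimal partition. This gives $T_k\le\exp_2(T_{k-1}+A)$, with $A=\ln(C(1+\sigma))\ge0$. By (1), $T_k+A+1\le\exp_2(T_{k-1}+A+1)$. Hence $T\le\exp_{2n}(A+1)$. $\square$

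**Theorem 3:** For exponential epochs, all $\rho>0$, and all $0<\epsilon\le1/4$,

$$\left|K_\epsilon(\rho)-\sqrt{\frac{9(1-e^{-\Lambda/3})^3}{8\epsilon}}-\frac12\ln^*\!\left(\rho\,\epsilon^{3/2}\right)\right|\le C, \tag{24}$$

where $\Lambda>0$ solves $e^\Lambda-1-\Lambda=\rho$ and $C$ is an absolute constant.

**Proof:** By (9), $K_\epsilon$ differs by at most one from the least $n$ such that $H_n(\Lambda)\le\epsilon$. We estimate this $n$. Set

$$\theta=1-e^{-\Lambda/3},\qquad n_0=\sqrt{\frac{9\theta^3}{8\epsilon}},\qquad z(t)=\frac{n_0}\theta e^{-t/3}.$$

For a partition of $[0,\Lambda)$, define the lengths $\delta_k=T_k-T_{k-1}$, the widths $w_k=z(T_{k-1})-z(T_k)$, and the scaled costs

$$W_k=\frac{n_0}\epsilon\kappa(T_{k-1},T_k)=\frac89z(T_{k-1})^3c(\delta_k).$$

The widths sum to $n_0$, and the total cost is at most $\epsilon$ exactly when $\sum_kW_k\le n_0$. By (22),

$$W_k\ge w_k^3,\qquad\text{and}\qquad W_k\le w_k^3(1+C\delta_k^2)\ \text{ if }\delta_k\le3. \tag{25}$$

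For $\Lambda\ge1$ we have $0.28<\theta<1$, and $z(\Lambda)^{-3}$ is within constant factors of $\rho\epsilon^{3/2}$. We distinguish two cases.

- *Case A: $\Lambda<1$ or $z(\Lambda)\ge1$.* Here $\rho\epsilon^{3/2}$ is bounded, so we must show that the least $n$ is $n_0+O(1)$.
- *Case B: $\Lambda\ge1$ and $z(\Lambda)<1$.* Since $\epsilon\le1/4$, we have $z(0)>1.1$ and $n_0>0.3$. Define $t_1$ by $z(t_1)=1$, and put $U=\Lambda-t_1=\ln(z(\Lambda)^{-3})$. Then $\ln^*U=\ln^*(\rho\epsilon^{3/2})+O(1)$. A cell $[t_1+a,t_1+b)$ has scaled cost $\frac89\kappa(a,b)$.

*Upper bound.* Divide $[0,\Lambda)$ in Case A, or $[0,t_1)$ in Case B, into $n=\lceil n_0+C_1\rceil$ cells of equal width $w\le n_0/n\le1$. Here $C_1\ge2$ is a constant chosen below.

Throughout the divided interval we have $z\ge w$. Indeed, either $z\ge1$ there, or $\Lambda<1$ and $z\ge n_0(1-\theta)/\theta\ge n_0$. The $i$th cell from the right therefore has length at most $3\ln(1+1/i)\le3/i$. Since $\sum i^{-2}<\infty$, (25) gives, for a large enough absolute $C_1$,

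$$\sum_kW_k\le\left(\frac{n_0}n\right)^3(n+C_1)\le\frac{n_0^2}n .$$

The last inequality uses $n_0\le n-C_1$. This proves the upper bound in Case A.

In Case B, the unused budget is at least

$$n_0-\frac{n_0^2}n\ge\frac{2n_0}{n_0+2}>\frac14 .$$

By (20), with $d=2$ and tolerance $1/4$, this budget allows $[t_1,\Lambda)$ to be covered with $\frac12\ln^*U+O(1)$ further cells.

*Lower bound.* Consider $n$ cells with $\sum_kW_k\le n_0$. Since $w^3\ge3w-2$ for $w\ge0$, (25) gives $n_0\ge3n_0-2n$. Thus $n\ge n_0$, which settles Case A.

In Case B, let $j$ be the first index with $T_j\ge t_1$, and put $\Sigma=\sum_{k\ge j}W_k$. Then $\sum_{k\le j}w_k\ge n_0-1$. Using also $w^3/2\ge3w-3$ for $w\geq0$, we obtain

$$n_0\ge\sum_{k<j}W_k+\frac{W_j}2+\frac\Sigma2\ge3(n_0-1)-2(j-1)-3+\frac\Sigma2 .$$

Hence $j\ge n_0+\Sigma/4-2$.

Cells $j,\dots,n$ cover $[t_1,\Lambda)$, so $H_{n-j+1}(U)\le9\Sigma/8$. By (23),

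$$n\ge n_0+\frac12\ln^*U+\left[\frac\Sigma4-\frac12\ln^*\frac{9\Sigma}8\right]-C.$$

The bracket is bounded below uniformly in $\Sigma\ge0$. $\square$

### E. Epochs with increasing failure rate

An epoch distribution has *increasing failure rate* (IFR) if $X(t)=-\ln S(t)$ is convex where it is finite. Examples are uniform epochs, and gamma and Weibull epochs with shape parameter at least one. With $c$ as in (21), define the non-decreasing function

$$M(x)=\min_{\delta\ge0}\left\{c(\delta)+xe^{-\delta}\right\},\qquad x\ge0, \tag{26}$$

and let $M^K$ be its $K$th iterate. The minimum exists because $c(\delta)\to\infty$.

**Theorem 4:** Let $\Lambda_0>0$ solve $\phi(\Lambda_0)=\rho$. For every IFR distribution with unit mean, every $\rho>0$, and every $K\ge1$,

$$\Delta_K(\rho)\le M^K(\Lambda_0). \tag{27}$$

This guarantee is met by switching at quantiles of $\ell$, truncated at $\hat t$, whose orders depend only on $K$ and $\rho$. Moreover,

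$$\sup_{\rm IFR}\Delta_K(\rho)=\ln_{2K+1}\rho-1+o(1)\qquad(K\text{ fixed},\ \rho\to\infty), \tag{28}$$

$$\sup_{\rm IFR}K_\epsilon(\rho)=\sqrt{\frac9{8\epsilon}}+\frac12\ln^*\rho+O(1)\qquad(0<\epsilon\le\tfrac14,\ \rho\ge\epsilon^{-2}). \tag{29}$$

The constant in (29) is absolute. Exponential epochs attain (28) and (29) up to the stated error terms.

**Proof:** We begin with an integral comparison of a type standard in reliability theory [13]. For bounded, right-continuous $f$,

$$\int_0^ve^{-x}f(x)\,dx\le0\ \text{ for all }v>0\quad\Longrightarrow\quad\int_{\{S>0\}}S(t)f(X(t))\,dt\le0. \tag{30}$$

To see this, note that $X$ vanishes on an initial interval of length $t_0\ge0$ and is strictly increasing afterwards. Its inverse is concave, with a non-increasing derivative $w$, which we extend by zero beyond the range of $X$. The last integral in (30) equals

$$t_0f(0)+\int_0^\infty\left[\int_{\{x:\,w(x)>u\}}e^{-x}f(x)\,dx\right]du .$$

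Each inner integral is over an initial interval, so it is nonpositive. Also $f(0)\le0$ by right-continuity. This proves (30).

*The water level.* Apply (30) to $f(x)=\min\{1,\lambda e^x\}-\lambda(1+\Lambda)$. This function is non-decreasing and has zero mean under $e^{-x}$, so it satisfies the hypothesis. We obtain $\int\min\{S,\lambda\}\le\lambda(1+\Lambda)$. By (4), $\rho\ge\phi(\Lambda)$, and hence $\Lambda\le\Lambda_0$.

*The switching instants.* Given $0=x_0\le\dots\le x_K$ and real numbers $y_1,\dots,y_K$, define

$$\psi(x)=\begin{cases}\phi(x-y_k),&x_{k-1}\le x<x_k,\\ \Lambda_0,&x\ge x_K.\end{cases}$$

Choose these parameters to minimize $D=\int_0^\infty e^{-x}\psi(x)\,dx$. By (6) and (26), the minimum is attained and equals

$$D=M^K(\Lambda_0)=\min_{T\ge0}\left\{H_K^{\exp}(T)+\Lambda_0e^{-T}\right\}, \tag{31}$$

where $H_K^{\exp}$ is the function $H_K$ for exponential epochs.

For any $v>0$, the shifted function $\psi(v+\cdot)$ has the same form, with parameters $(x_k-v)^+$ and $y_k-v$. Minimality therefore gives $\int_v^\infty e^{-x}\psi\ge e^{-v}D$, or equivalently

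$$\int_0^ve^{-x}(\psi(x)-D)\,dx\le0 .$$

By (30), $\int S\,\psi(X)\le D$.

Set $T_k=\min\{\hat t,\inf\{t\geq 0:S(t)\le e^{-x_k}\}\}$. By (6), the cost of each cell is at most the integral of $S\psi(X)$ over it. On $[T_K,\hat t)$ we have $r\le\Lambda\le\Lambda_0=\psi(X)$. Hence (8) is at most $D$, which proves (27).

*Proof of (28).* Taking $\delta=\ln x+\ln_2x$ in (26) gives $M(x)\le\ln_2x-1+o(1)$ as $x\to\infty$. Since $M$ is non-decreasing and $\Lambda_0=\ln\rho+o(1)$, iteration gives the upper bound. Theorem 1 gives the lower bound.

*Proof of (29).* Put

$$N=\sqrt{\frac9{8\epsilon}},\qquad\epsilon'=\frac9{8(N+1)^2},\qquad e^T=(1+\Lambda_0)(N+1)^3 .$$

Then $\Lambda_0e^{-T}\le(N+1)^{-3}\le\epsilon-\epsilon'$. Also,

$$\phi(T)(\epsilon')^{3/2}\le2(1+\Lambda_0)\le2\big(1+\sqrt{2\rho}\big).$$

Apply Theorem 3 and (9) at SNR $\phi(T)$. They give $H_K^{\exp}(T)\le\epsilon'$ for some $K\le N+\frac12\ln^*\rho+O(1)$. The upper bound now follows from (27) and (31).

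For the lower bound, take exponential epochs. The condition $\rho\ge\epsilon^{-2}$ implies $e^{-\Lambda/3}\le\epsilon^{2/3}$ and $\rho\epsilon^{3/2}\ge\rho^{1/4}$. Thus (24) gives $K_\epsilon\ge N+\frac12\ln^*\rho-O(1)$. $\square$

### F. Remarks and discussion

The results also apply to the continuous-power, discrete-rate scheme of [5, Sec. III-A]. Let the power gain $g$ be exponential with unit mean and known at both ends. The transmitter uses $K$ gain thresholds and is silent below the lowest one. On each of the other $K$ intervals it holds the received SNR $p(g)$ constant. It chooses the thresholds and levels to maximize $\mathbb E\ln(1+p(g))$ subject to $\mathbb E\{p(g)/g\}\le\rho$.

**Corollary 1:** In Rayleigh fading, for fixed $K$ and $\rho\to\infty$, the best such scheme falls short of the water-filling capacity by

$$\ln_{2K+1}\rho-\gamma+o(1)$$

nats per complex symbol, where $\gamma$ is Euler's constant. For any fixed positive gap, the minimum number of rates is $\frac12\ln^*\rho+O(1)$.

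**Proof:** Substitute $t=\int_g^\infty e^{-u}u^{-1}du$, and define $S(t)=g$. The objective becomes $\int S\ln(1+p)$, the constraint becomes $\int p\le\rho$, and the admissible schemes become $\mathcal P_K$.

The function $S$ is a decreasing probability density with $\int S(\ln S)^+=\mathbb E(\ln g)^+<\infty$ and $h=-\mathbb E\ln g=\gamma$. Since $t=-\ln g-\gamma+o(1)$ as $g\to0$, we have $S(t)\sim e^{-\gamma-t}$. Theorems 1 and 2 apply with $\alpha=\beta=1$ and $d=2$. $\square$

No log-star bound can hold uniformly over all epoch distributions.

**Corollary 2:** For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for each large $\rho$, some unit-mean epoch distribution has $K_\epsilon(\rho)\ge c_\epsilon\ln\rho$.

**Proof:** Let $b=\sqrt\rho$, and let $a\in(0,1)$ solve $a(1+\ln(b/a))=1$, so that $a\sim1/\ln b$. Take $S(t)=\min\{1,a/t\}$ for $t<b$ and $S(t)=0$ afterwards. For large $\rho$ we have $\lambda=1/(\rho+b)<a/b$, so $\hat t=b$.

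By (6), a cell $[u,ue^{2y})\subset[a,b)$ costs $2ay\ln(\sinh(y)/y)$, which is convex in $y$. Thus (9) gives

$$\Delta_K\ge(1-a)\ln\frac{\sinh y}y,\qquad y=\frac{\ln(b/a)}{2(K+1)} .$$

If $\Delta_K\le\epsilon$, then $y$ is bounded in terms of $\epsilon$, and the claim follows. $\square$

## IV. NUMERICAL EXAMPLES

### A. Benchmark: equally spaced steps

The examples in [1] use exponential epochs and equal steps ending at $T_K=5$. For any profile ending at $T\le\Lambda$, the last term of (7) is at least $e^{-T}(\Lambda-T-2)$. With $T=5$, the loss therefore grows at least as $e^{-5}\ln\rho-O(1)$, however many steps are used.

Optimizing the endpoint removes only part of this penalty. A bounded loss requires $T_K\ge\ln_2\rho-O(1)$, while the cost of the first cell forces $T_1=O(1)$. Equal spacing thus needs at least a constant times $\ln\ln\rho$ steps, compared with $\frac12\ln^*\rho+O(1)$ for free spacing.

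### B. Case study: SNR up to 100 dB

For $K\ge2$, the expansion (14) becomes accurate only far beyond physical SNR values. The bound (27), however, applies at every SNR.

If $\rho\le10^{10}$, then $\Lambda_0<23.1$. Table I starts from $x=23.1$ and repeatedly replaces $x$ by $c(\delta)+xe^{-\delta}$, rounded upwards, with the listed $\delta$. By (26) and (27), each entry bounds the loss for every IFR distribution.

**TABLE I.** Upper bounds on $\Delta_K$ for IFR epochs and SNR at most 100 dB.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\delta$ | 5 | 1.8 | 1.1 | 0.8 | 0.65 | 0.53 | 0.45 | 0.4 | 0.35 | 0.3 |
| Bound | 0.802 | 0.237 | 0.112 | 0.0648 | 0.0422 | 0.0297 | 0.0220 | 0.0170 | 0.0135 | 0.0110 |

Three steps therefore lose less than $0.081$ bit per channel use, and ten steps less than $0.008$.

The ten-step bound is close to the best possible. For exponential epochs, (9), (25) and convexity give

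$$\Delta_K\ge\frac{9(1-e^{-\Lambda/3})^3}{8(K+1)^2}.$$

At 100 dB this yields $\Delta_{10}\ge0.0092$, against the upper bound $0.0110$.

## V. CONCLUSIONS

We determined how closely step-wise profiles approach the optimal single-epoch power allocation. For exponential epochs, no fixed number of steps keeps the loss bounded. For $\epsilon\le1/4$ and $\rho\ge\epsilon^{-2}$, the required number is, up to an absolute constant, the sum of an accuracy term $\sqrt{9/(8\epsilon)}$ and an SNR term $\frac12\ln^*\rho$. In this range, no IFR distribution needs more than a constant number of additional steps. For a fixed tolerance and distributions of tail order $d$ satisfying (10), the coefficient of $\ln^*\rho$ is $1/d$. The exact additive constant, and the corresponding count when leftover energy is given a value, remain open.
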